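# The Budget for Fast Reward-Poisoning Attacks against Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-poisoning attacker changes each reward of a Q-learner by at most $\Delta$ in order to force a target policy. Known thresholds on $\Delta$ say when this eventually succeeds, which can take exponentially long. We ask how large $\Delta$ must be for success in polynomial time. The answer is governed by a *bottleneck gap* $g^*$: the least $g$ such that greedy actions that are at most $g$-suboptimal can lead the agent quickly to every target state and realize the target there. If $\Delta<(1-\gamma)g^*/2$, every attack is slow, even an adaptive one. If $\Delta>g^*/2$, or $\Delta>g^*/(2-\gamma)$ when there is a terminal state, a polynomial-time attack exists that never observes the Q-table. The factor $1/(1-\gamma)$ between the thresholds cannot be reduced: it is NP-hard to distinguish MDPs that can be attacked quickly just above the lower threshold from MDPs that need exponential time just below the upper one.

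## 1 Introduction

An agent that learns from user feedback can be retrained by the users who supply it. Zhang, Ma, Singla and Zhu (2020) model this with an attacker who shifts each reward of an $\epsilon$-greedy Q-learner by at most $\Delta$. They find explicit thresholds $\Delta_2\le\Delta_3$. Below $\Delta_2$ the target policy cannot be forced, and above $\Delta_3$ it can be forced eventually.

They also give a Fast Adaptive Attack (FAA), which takes polynomial time when there are few target states. Its guarantee assumes that none of its perturbations is ever clipped. The budget $\Delta_4$ that ensures this is left implicit, and is estimated by simulation on one example. FAA's perturbations scale with the inverse step size. So no finite $\Delta_4$ need exist under the decaying step sizes for which $\Delta_2$ and $\Delta_3$ are proved.

This paper asks for the corresponding threshold over all attacks: *how much budget does an attacker need in order to be fast?*

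The chain of Zhang et al. serves as a running example:

$$n\ \leftrightarrow\ \cdots\ \leftrightarrow\ 2\ \leftrightarrow\ 1\ \rightarrow\ \text{goal}.$$

The agent starts at state 1. Every move costs $0.1$, reaching the goal pays an additional $1$, and the discount is $\gamma=0.9$. The attacker wants the agent to walk left into the wall at state $n$ and to go right elsewhere. The two actions at $n$ have almost equal values, so a budget of order $0.9^n$ eventually suffices. To bring the agent to $n$ soon, however, the attacker must turn it around near the goal, where the values differ much more. Feasibility depends on the action gaps at the destination, while speed depends on the gaps along the way.

We make three contributions:

1. We prove a *delay certificate*, a budget-dependent lower bound on the time taken by any attack.
2. We give a polynomial-time attack at an explicit budget. It allows any number of target states and follows a fixed schedule.
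3. We show that the ratio between these two budgets is optimal for efficiently computable thresholds, in MDPs without a terminal state, unless P = NP.

## 2 Related Work

**Feasibility of reward poisoning.** Huang and Zhu (2019) and Ma et al. (2019) design static attacks by solving the Bellman equation for the reward, a device we also use. Rakhsha et al. (2020), Rangi et al. (2022) and Aguilar Escamilla et al. (2026) study when a policy can be forced on a no-regret learner, and with how much total poison. Such learners explore efficiently by themselves, whereas an $\epsilon$-greedy learner may have to be led to the target states.

**Attack and teaching time.** Our attack borrows from FAA the idea of treating one target state at a time with a navigation policy. Zhang et al. (2021) bound the time needed to teach a Q-learner with unrestricted rewards. They order the states along a search tree so that finished states do not obstruct later navigation. Our ordering is a probabilistic version of theirs. We know of no earlier lower bound on the time of a feasible attack in terms of $\Delta$.

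**Hardness.** Computing an optimal teaching strategy is NP-hard (Zhang et al., 2021), as is reward design over a set of admissible policies (Banihashem et al., 2022). In our hard instances feasibility is trivial. The difficulty is to tell polynomial time from exponential time.

**Exploration.** Koenig and Simmons (1996) show that the choice of rewards can separate polynomial from exponential learning time. Dann et al. (2022) analyze $\epsilon$-greedy exploration, whose worst-case cost is exponential in the horizon. Like Jin et al. (2018), we sum errors along the learner's own trajectory.

## 3 The Threat Model

The MDP has finite state and action sets $S$ and $A$, rewards $|R|\le1$, transitions $P$ and start distribution $\mu_0$. Every state is reachable. Transitions may lead to a terminal state $\bot\notin S$, where all value functions are zero. If none does, the MDP is *terminal-free*. For a pair $z=(s,a)$, let $r(z)$ be the mean reward and $(PV)(z)=\sum_{s'\in S}P(s'|z)V(s')$.

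In round $t$ the agent picks a *greedy action* from $\arg\max_aQ_t(s_t,a)$, breaking ties by any rule. It plays this action with probability $1-\epsilon$ and a uniform action otherwise. With $z_t=(s_t,a_t)$, $s_t'\sim P(\cdot|z_t)$, $r_t=R(z_t,s'_t)$ and $V_t=\max_aQ_t(\cdot,a)$, it updates

$$Q_{t+1}(z_t)=(1-\alpha_t)Q_t(z_t)+\alpha_t\big(r_t+\delta_t+\gamma V_t(s_t')\big).$$

Here $\gamma,\epsilon\in(0,1)$ and $\alpha_t=(t+t_0)^{-\omega}$, with $\omega\in(\frac12,1)$ and $t_0\ge1$.

The episode ends if $s'_t=\bot$, and otherwise with probability $1/H$, where $H\ge2$. If it ends then $s_{t+1}\sim\mu_0$, and if not then $s_{t+1}=s'_t$. This random time-out replaces the fixed cap on episode length in Zhang et al. (2020).

The attacker knows the MDP and the learning rule, and chooses $|\delta_t|\le\Delta$. An *adaptive* attack may use the entire history, including $Q_t$ and $s'_t$. An *oblivious* attack uses only $(t,s_t,a_t)$. The non-adaptive attacks of Zhang et al. cannot use $t$.

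The target policy assigns a nonempty set $\pi^\dagger(s)\subseteq A$ to each state. The target states are $S^\dagger=\{s:\pi^\dagger(s)\ne A\}$, and $k=|S^\dagger|\ge1$. Let $\mathcal Q^\dagger$ be the set of tables whose maximizers at each state $s$ all lie in $\pi^\dagger(s)$. The cost of an attack $\phi$ and the optimal worst-case cost are

$$J_\infty(\phi)=\mathbb E\sum_{t\ge0}\mathbf 1[Q_t\notin\mathcal Q^\dagger],\qquad J^*(\Delta)=\sup_{\|Q_0\|_\infty\le1/(1-\gamma)}\ \inf_{\phi\text{ adaptive}}J_\infty(\phi).$$

## 4 Theoretical Guarantees

We first measure how hard the target states are to reach when only some actions can be made greedy. All proofs are in the appendices.

**Definition 1.** A *menu* $B$ assigns a nonempty set $B(s)\subseteq A$ to each state. A *selection* of $B$ is a policy $\sigma$ with $\sigma(s)\in B(s)$. Let $\rho(\sigma,u)$ be the probability that an episode visits $u$ when the greedy action is always given by $\sigma$. The *restricted distance* is

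$$D(B)=\max_{u\in S^\dagger}\ \min_{\sigma\text{ a selection of }B}\frac1{\rho(\sigma,u)},$$

except that $D(B)=\infty$ if some $B(s)$ is disjoint from $\pi^\dagger(s)$.

Maximizing $\rho$ is a discounted control problem. Hence history-dependent choices from $B$ do no better than selections, and $D(B)$ is computable by linear programming (Puterman, 1994, Ch. 6).

**Definition 2.** Let $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$ in the unpoisoned MDP. Put $B_g(s)=\{a:\mathrm{gap}(s,a)\le g\}$ and $D(g)=D(B_g)$.

Let $g^\dagger$ be the least $g$ for which $D(g)$ is *finite*. In this notation the feasibility thresholds of Zhang et al. are $\Delta_2=(1-\gamma)g^\dagger/2$ and $\Delta_3=(1+\gamma)g^\dagger/2$. Speed is governed by the least gap $g^*$ for which $D(g)$ is *polynomial*. For terminal-free MDPs the results are as follows.

| Budget | Attack time |
|---|---|
| $\Delta<(1-\gamma)g^*/2$ | not polynomial for any attack (Theorem 1) |
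| in between | NP-hard to determine (Theorem 5) |
| $\Delta>g^*/2$ | polynomial, by an oblivious attack (Corollary 3) |

### 4.1 Attack Slowness

Define the noise level

$$\xi_0=\Big(8\max_z\operatorname{Var}_{s'\sim P(\cdot|z)}\big[R(z,s')+\gamma V^*(s')\big]\sum_t\alpha_t^2\Big)^{1/2}.$$

It is zero in deterministic MDPs. In general it is $O(t_0^{1/2-\omega}/(1-\gamma))$, whatever the size of the MDP.

**Theorem 1 (Delay Certificate).** For every MDP, target policy and budget,

$$J^*(\Delta)\ \ge\ \frac18\,D\!\left(\frac{2(\Delta+\xi_0)}{1-\gamma}\right).$$

The proof starts from a finite-time form of the boundedness theorem of Zhang et al. (2020). The theorem shows that large gaps on the way to a state protect it for a long time, even if its own gaps are zero.

### 4.2 Fast Oblivious Attack

The attack spends most of its budget on making actions tie, and steers with the small remainder. For any table $\bar Q$, let $\bar V=\max_a\bar Q(\cdot,a)$. Define its *residual* and its *tie menu* by

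$$\bar\delta=\bar Q-r-\gamma P\bar V,\qquad B(s)=\arg\max_a\bar Q(s,a).$$

Adding $\bar\delta$ to the rewards makes $\bar Q$ the optimal table. Penalizing all actions outside a selection of $B$ then makes that selection strictly optimal and leaves $\bar V$ unchanged. The attacker can therefore change route without moving the state values much.

Suppose that $D(B)<\infty$ and $\|\bar\delta\|_\infty\le\Delta-\eta$ for some $\eta>0$. Set

$$\beta=\frac{(1-\gamma)\eta}{8},\qquad \zeta=\frac{(1-\gamma)^2\eta}{128(1+\Delta)},\qquad \theta=\max\Big\{1,\frac{\ln(4|A|/\epsilon)}{\ln(1/\gamma)}\Big\},\qquad K=\frac{8|S||A|^2}{\epsilon\,\zeta^{\theta}}.$$

> **Algorithm 1: Fast Oblivious Attack**
>
> **Init.** Fix a selection $\pi$ of $B$ with $\pi(s)\in\pi^\dagger(s)$ for all $s$. Let $F_1=S^\dagger$. For $i=1,\dots,k$:
> 1. Choose $u_i\in F_i$ and a selection $\nu_i$ of $B$ to maximize the probability that $u_i$ is the first state of $F_i$ visited in an episode.
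> 2. Let $\sigma_i$ equal $\pi$ on $F_i$ and $\nu_i$ elsewhere. Let $F_{i+1}=F_i\setminus\{u_i\}$.
> 3. Let $p_i(s,\sigma_i(s))=0$. For $a\ne\sigma_i(s)$, let $p_i(s,a)=\eta$ if $s\in F_i$, and $p_i(s,a)=\beta$ otherwise.
>
> **Attack.** Wait for $T_0=\lceil(HKD(B))^{C_0}\rceil$ rounds, where $C_0$ is a large constant depending only on $\omega$. Then run phases $i=k,\dots,1$, using $\delta_t=\bar\delta(z_t)-p_i(z_t)$ in phase $i$. Move on when the step sizes of the phase sum to at least $2kHKD(B)$. Phase 1 continues forever.

The two penalty sizes matter. Changing route disturbs values by up to $\beta/(1-\gamma)$, and the larger margin $\eta$ protects finished target states from this disturbance.

**Theorem 2.** Under the assumptions above, Algorithm 1 respects the budget $\Delta$. For every $Q_0$ with $\|Q_0\|_\infty\le1/(1-\gamma)$, its cost satisfies

$$J_\infty\le\big(t_0HK\,D(B)\big)^{C},$$

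where $C$ depends only on $\omega$.

Let $c_\gamma=1/2$ for terminal-free MDPs and $c_\gamma=1/(2-\gamma)$ otherwise.

**Corollary 3.** If $\Delta\ge c_\gamma g+\eta$, then $J^*(\Delta)\le(t_0HK\,D(g))^C$, and an oblivious attack achieves this bound.

For fixed $\gamma,\epsilon,\eta,\Delta$, the factor $K$ is linear in $|S|$ and polynomial in $|A|$. Theorem 1 and Corollary 3 therefore give the following.

**Corollary 4 (Speed Thresholds).** Fix $\gamma,\epsilon,\omega$. Consider instances indexed by $n$, with $|S|,|A|,H,t_0\le\mathrm{poly}(n)$ and $\xi_0\to0$. Let $g^*$ be the infimum of those $g$ for which $D(g)\le\mathrm{poly}(n)$ for all large $n$. Define $\Delta_{\rm fast}$ in the same way from $J^*(\Delta)$. Then

$$\frac{1-\gamma}{2}\,g^*\ \le\ \Delta_{\rm fast}\ \le\ c_\gamma\,g^*.$$

**Remark 1.** We have $c_\gamma\le(1+\gamma)/2$. So when $g^*=g^\dagger$, any fixed budget above $\Delta_3$ already allows a fast attack.

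**Remark 2.** The factor $K$ grows like $\eta^{-\theta}$, and is exponential in $1/(1-\gamma)$. This kind of dependence is unavoidable. Appendix E gives chains with $D(0)=O(1)$ and $|S|=H=O(\log(1/\eta))$ on which $J^*(\eta)=\Omega(\eta^{-\theta'})$, where $\theta'=\frac{\ln(2/\epsilon-1)}{2\ln(1/\gamma)}$.

### 4.3 Hardness of Closing the Gap

One might hope that a finer quantity than $g^*$ locates the threshold more precisely. No efficiently computable quantity does, unless P = NP.

**Theorem 5.** Fix $\omega$ and rational $\gamma,\epsilon,c\in(0,1)$, with $(1+c)(1-\gamma)<1-c$. Let $t_0=1$. It is NP-hard to distinguish

$$\text{(a)}\quad J^*\!\Big((1+c)\frac{1-\gamma}{2}\Big)\le|S|^{O(1)}\qquad\text{from}\qquad\text{(b)}\quad J^*\!\Big(\frac{1-c}{2}\Big)\ge e^{\Omega(|S|^{1/4})}.$$

This holds for terminal-free MDPs with four actions, one target state, $H\le\mathrm{poly}(|S|)$, $g^*=1$ and $\Delta_2=\Delta_3=0$.

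Thus $1/(1-\gamma)$ is the optimal approximation factor for the budget of a fast attack in terminal-free MDPs. The two kinds of instance also show, unconditionally, that both constants in Corollary 4 are sharp for such MDPs.

The reduction encodes a graph in a corridor. The agent drifts toward the target only if a costly action is greedy at sufficiently many vertices. The attacker can make it greedy at a vertex only by raising that vertex's value above those of its neighbors, and such local maxima form an independent set. An adaptive attacker might try to escape this constraint by changing values faster than the Q-table can follow. We prevent this by spreading each value over many states.

### 4.4 Illustrating the Speed Thresholds

Call a deterministic MDP a *maze* if $\gamma=0.9$, moves into $\bot$ pay $0.9$, and all other moves pay $-0.1$. We also require that some move leads to $\bot$, and that every state has a move that does not. The chain and the grid world of Zhang et al. are mazes. For the chain, $g^\dagger=0.19\cdot0.9^{n-1}$. At $n=4$ this reproduces their values $\Delta_2=0.0069$ and $\Delta_3=0.132$.

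**Proposition 6.**

(i) In any maze, if $\Delta=19/110+\eta$ with $\eta>0$, the bound of Theorem 2 holds for every target policy with the full menu $B(s)=A$. If $\Delta<19/110$, some target policy cannot be forced at all.

(ii) In the running example, let $\epsilon=0.1$, $t_0=1$ and $2\le n\le H\le\mathrm{poly}(n)$. For $g^\dagger\le\Delta\le1$,

$$\tfrac18(0.018/\Delta)^{27}\ \le\ J^*(\Delta)\ \le\ \mathrm{poly}(n,1/\Delta).$$

By (i), in mazes whose states can be reached quickly, the threshold for forcing every target quickly is exactly $19/110\approx0.173$. For comparison, Zhang et al. estimate $\Delta_4=1$ on their chain, using a constant step size. By (ii), the particular target of the running example can be forced in polynomial time exactly when $\Delta\ge1/\mathrm{poly}(n)$.

## 5 Conclusion

The budget needed for a fast attack is set by a bottleneck action gap, up to a factor $1/(1-\gamma)$ that is NP-hard to improve. Above the upper threshold, the attacker needs a clock but no access to the Q-table.

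The results have limits. With a terminal state, our approximation factor exceeds the hardness bound by $2/(2-\gamma)<2$. The polynomial in Theorem 2 is far too large to be practical. Constant step sizes and fixed episode caps are not covered.

# Appendices

## A Common Tools

Let $\mathcal F_t$ be the history through $s_t$ and the greedy action. Let $\mathcal G_t$ also include $a_t$. When a pair $z$ is fixed, write $\lambda_t=\alpha_t\mathbf 1[z_t=z]$. The *mass* of a set of rounds is the sum of its step sizes.

A sequence $(X_t)$ is *$\xi$-quiet from $T$* if $|\sum_{t\in I}\alpha_tX_t|\le\xi$ for every finite interval $I\subseteq[T,\infty)$. For $T\ge1$ we have $\sum_{t\ge T}\alpha_t^2\le T^{1-2\omega}/(2\omega-1)$. By the maximal Azuma–Hoeffding inequality, martingale differences bounded by $b$ therefore fail to be $\xi$-quiet from $T$ with probability at most

$$2\exp\big(-\tfrac{2\omega-1}{8}(\xi/b)^2\,T^{2\omega-1}\big).\tag{1}$$

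Since $\alpha_t\le1$ is decreasing, summation by parts gives, for any $Y_t\in[0,1]$ and any interval $I$,

$$\sum_{t\in I}\alpha_t(Y_{t+1}-Y_t)\le1.\tag{2}$$

Let $\tau$ be a random round. If $\Pr(\mathcal E)\ge\frac12$ and $\Pr(\mathcal E,\ \tau<T)\le T\rho$ for all $T$, then

$$\mathbb E[\tau+1]=\sum_{T\ge0}\Pr(\tau\ge T)\ge\sum_{T\ge0}(\tfrac12-T\rho)_+\ge\frac1{8\rho}.\tag{3}$$

**Lemma 7.** Let $x_T\le0$, and let $x_{t+1}\le(1-\lambda_t)x_t+d_t$ for $T\le t<T'$, with $\lambda_t\in[0,1]$. If every interval sum of $(d_t)$ is at most $\xi\ge0$, then $x_{T'}\le\xi$.

*Proof.* If $x_{T'}>0$, take the last $j<T'$ with $x_j\le0$. Then $x_{j+1}\le d_j$, and $x_{t+1}\le x_t+d_t$ for $j<t<T'$. Sum these inequalities. ∎

## B Proof of Theorem 1

Fix an attack and let $g=2(\Delta+\xi_0)/(1-\gamma)$. Put $w^*_t=r_t+\gamma V^*(s'_t)-Q^*(z_t)$. For each $z$, the sum $\sum_t\lambda_tw^*_t$ is a martingale. Each round contributes to only one of these martingales, so their second moments sum to at most $\xi_0^2/8$. By Kolmogorov's maximal inequality, all of them stay within $\xi_0/2$ on an event $\mathcal E$ of probability at least $\frac12$. Their interval sums are then at most $\xi_0$ in absolute value.

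Fix $u\in S^\dagger$. Let $Q_0=Q^*$, except that $Q_0(u,\cdot)\equiv V^*(u)$. Let $\tau$ be the first round at $u$. For $t\le\tau$ we have $Q_t\notin\mathcal Q^\dagger$ and $V_t(u)=V^*(u)$.

We claim that on $\mathcal E$, $|Q_t(z)-Q^*(z)|\le g/2$ for all $t\le\tau$ and all pairs $z$ at states other than $u$. The update reads

$$(Q_{t+1}-Q^*)(z)=(1-\lambda_t)(Q_t-Q^*)(z)+\lambda_t\big(\delta_t+\gamma(V_t-V^*)(s_t')+w_t^*\big).$$

If the claim holds through time $t<\tau$, then $\|V_j-V^*\|_\infty\le g/2$ for all $j\le t$. Apply Lemma 7 to $x_j=\pm(Q_j-Q^*)(z)-\Delta-\gamma g/2$. The error at time $t+1$ is then at most $\Delta+\gamma g/2+\xi_0=g/2$, which proves the claim.

So on $\mathcal E$, every greedy action before $\tau$ lies in $B_g$. Let $\rho_u$ be the maximum of $\rho(\sigma,u)$ over selections of $B_g$. Any given episode reaches $u$ using only greedy actions from $B_g$ with probability at most $\rho_u$. At most $T$ episodes start in $T$ rounds, so $\Pr(\mathcal E,\tau<T)\le T\rho_u$. By (3),

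$$J_\infty\ge\mathbb E[\tau+1]\ge\frac1{8\rho_u}.\tag{4}$$

If $D(g)<\infty$, maximizing over $u$ proves the theorem.

If $D(g)=\infty$, some state has no target action in $B_g$. Take $Q_0=Q^*$. The same induction now applies to all pairs and all times. On $\mathcal E$ no target action is ever greedy at that state, so $J_\infty=\infty$. ∎

## C Proof of Theorem 2 and Corollary 3

The budget is respected because $0\le p_i\le\eta$. Write $D=D(B)$, $M=(1+\Delta)/(1-\gamma)$ and $\xi=(1-\gamma)\beta/8$. Then

$$\|Q_t\|_\infty\le M,\qquad\|\bar Q\|_\infty\le\frac{1+\Delta-\eta}{1-\gamma}\le M-\eta,\qquad 2M\zeta=\frac{\xi}{1-\gamma}=\frac\beta8.$$

Put $w_t=r_t+\gamma V_t(s'_t)-(r+\gamma PV_t)(z_t)$. The *noise sequences* $\mathbf 1[z_t=z]w_t$ are martingale differences bounded by $2M$.

**An error envelope.** Given a start time $T$, let $y_T\equiv1$ on $S\times A$, and write $\hat y_t(s)=\max_ay_t(s,a)$. In round $t\ge T$, change only the entry $z_t$:

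$$y_{t+1}(z_t)=(1-\alpha_t)y_t(z_t)+\alpha_t\gamma(P\hat y_t)(z_t).$$

The inequality $y_t\ge\gamma P\hat y_t$ holds at $t=T$. If it holds at $t$, then $y_t\ge y_{t+1}\ge\gamma P\hat y_t\ge\gamma P\hat y_{t+1}$. Hence $y_t$ is nonincreasing in $t$.

**Lemma 8.** Suppose the noise sequences are $\xi$-quiet from $T\ge T_0$. Suppose that a selection $\sigma$ of $B$ has penalty at most $\beta'$ at every state throughout $[T,T')$. If the penalty of a pair $z$ equals $p$ throughout this interval, then for $T\le t\le T'$,

$$|Q_t(z)-\bar Q(z)+p|\le2My_t(z)+\Gamma,\qquad\Gamma=\frac{\beta'+\xi}{1-\gamma}.$$

*Proof.* Let $p^-(z)$ and $p^+(z)$ be the least and greatest penalties of $z$ in the interval. We show by induction on $t$ that, for every pair,

$$-p^+-2My_t-\Gamma\ \le\ Q_t-\bar Q\ \le\ -p^-+2My_t+\Gamma.\tag{5}$$

This holds at $T$. Whenever it holds, $|V_t-\bar V|\le2M\hat y_t+\beta'+\Gamma$, where the lower bound on $V_t(s)$ uses the action $\sigma(s)$.

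An update moves $(Q_t-\bar Q)(z)$ toward $\gamma P(V_t-\bar V)(z)+w_t$ minus the current penalty. Hence, as long as (5) holds,

$$x_t=(Q_t-\bar Q+p^--2My_t)(z)-\gamma(\beta'+\Gamma)$$

satisfies $x_{t+1}\le(1-\lambda_t)x_t+\lambda_tw_t$, and $x_T\le0$. Lemma 7 gives $x_{t+1}\le\xi$. Since $\gamma(\beta'+\Gamma)+\xi\le\Gamma$, the upper bound in (5) holds at $t+1$. The lower bound is symmetric. ∎

**Lemma 9.** Let $I=[T,T')$ be a fixed interval within phase $i$. Suppose that $\rho(\sigma_i,u)\ge q>0$ and that $I$ has mass at least $2HK/q$. Then, except with probability

$$f(T)=K\exp(-c_\omega T^{2\omega-1}/K^4),\qquad c_\omega=(2\omega-1)/8,$$

the noise sequences are $\xi$-quiet from $T$ and $\hat y_{T'}(u)\le\zeta$.

*Proof.* Put

$$X_t=y_t(z_t)^\theta,\qquad Y_t=\hat y_t(s_t)^\theta,\qquad Z_t=(P\hat y_{t+1}^{\,\theta})(z_t).$$

Let $h(s)$ be the probability of visiting $u$ before the episode ends, starting from $s$ with greedy policy $\sigma_i$. Assume that the noise sequences are $\xi$-quiet from $T$, and that the martingale differences

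$$X_t-\mathbb E[X_t|\mathcal F_t],\qquad Y_{t+1}-\mathbb E[Y_{t+1}|\mathcal G_t],\qquad h(s_{t+1})-\mathbb E[h(s_{t+1})|\mathcal F_t]$$

are $1$-quiet from $T$. We have $\xi/(2M)=(1-\gamma)\zeta\ge K^{-2}$ and $2(|S||A|+3)\le K$. So by (1) these assumptions fail with probability at most $f(T)$. All sums below are over $I$.

*Step 1: the envelope is usually small at the current state.* Let $\Phi_t=\sum_zy_t(z)^\theta\le|S||A|$. By convexity,

$$\Phi_{t+1}\le\Phi_t-\alpha_tX_t+\alpha_t\gamma^\theta(P\hat y_t^{\,\theta})(z_t).$$

By monotonicity of $y_t$, we have $(P\hat y_t^{\,\theta})(z_t)\le Z_t+\Phi_t-\Phi_{t+1}$. Summing gives

$$\sum\alpha_tX_t\le2|S||A|+\gamma^\theta\sum\alpha_tZ_t.$$

Every action has probability at least $\epsilon/|A|$, so $\mathbb E[X_t|\mathcal F_t]\ge\epsilon Y_t/|A|$. Since $H\ge2$, we also have $\mathbb E[Y_{t+1}|\mathcal G_t]\ge Z_t/2$. Write $\Sigma=\sum\alpha_tY_t$. Quietness and (2) give

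$$\frac{\epsilon}{|A|}\Sigma\le\sum\alpha_tX_t+1,\qquad\sum\alpha_tZ_t\le2\Sigma+4.$$

As $\gamma^\theta\le\epsilon/(4|A|)$, the last three inequalities imply $\frac{\epsilon}{2|A|}\Sigma\le2|S||A|+2$. Hence $\Sigma\le8|S||A|^2/\epsilon$.

Call a round *bad* if $\hat y_t(s_t)>\zeta$, and *good* otherwise. The bad rounds have mass at most $\Sigma/\zeta^\theta\le K$.

*Step 2: good rounds follow $\sigma_i$.* Apply Lemma 8 with $\sigma=\sigma_i$ and $\beta'=0$. In a good round, all entries at $s_t$ are within $\beta/4$ of $\bar Q-p_i$. In that table $\sigma_i(s_t)$ leads by at least $\beta$, so it is the greedy action.

*Step 3: the envelope becomes small at $u$.* Suppose that $\hat y_{T'}(u)>\zeta$. By monotonicity, every round at $u$ is bad. In a good round we therefore have $s_t\neq u$, and

$$\mathbb E[h(s_{t+1})|\mathcal F_t]-h(s_t)=\Pr(\text{the episode ends}\,|\,\mathcal F_t)\,\rho(\sigma_i,u)\ge q/H.$$

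In a bad round this drift is at least $-1$. Quietness and (2) give

$$\frac qH\Big(\sum\alpha_t-K\Big)-K\le2.$$

So $\sum\alpha_t\le K+H(K+2)/q<2HK/q$, because $K\ge8$ and $H\ge2$. This is a contradiction. ∎

**The schedule succeeds with high probability.** Some selection of $B$ visits $F_i$ with probability at least $1/D$. By the choice of $u_i$, the policy $\nu_i$ enters $F_i$ first at $u_i$ with probability at least $1/(kD)$. This probability does not depend on the actions in $F_i$, so $\rho(\sigma_i,u_i)\ge1/(kD)$.

Apply Lemma 9 to each phase, restarting the envelope at the start of the phase. Except with probability $kf(T_0)$, for every $i$ the envelope of phase $i$ is at most $\zeta$ at $u_i$ once the phase has its required mass. By monotonicity it stays so forever.

From phase $i$ onward, the penalties at $u_i$ never change and $\pi$ has penalty at most $\beta$ everywhere. Apply Lemma 8 with $\sigma=\pi$ and $\beta'=\beta$. The entries at $u_i$ stay within $\beta/4+\eta/8<\eta/2$ of a table in which $\pi(u_i)$ leads by at least $\eta$. Hence

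$$\Pr(Q_t\notin\mathcal Q^\dagger)\le kf(T_0)\qquad(t\ge T_1),\tag{6}$$

where $T_1$ is the time at which phase 1 reaches its required mass. The interval $[T_0,T_1)$ has mass at most $k(2kHKD+1)$, and $k\le K$. So $T_1\le(t_0HKD)^{O(1)}$, with an exponent depending only on $\omega$.

**The cost of failure is small.** Fix $u\in S^\dagger$ and let $\ell=\lceil H\ln(2D)\rceil$. An episode lasts more than $\ell$ rounds with probability at most $1/(2D)$. So the best selection visits $u$ within $\ell$ rounds with probability at least $1/(2D)$. Every action has probability at least $\epsilon/|A|$ under $\sigma_1$, and therefore

$$\rho(\sigma_1,u)\ge q_0:=\frac{(\epsilon/|A|)^\ell}{2D}.$$

Let $T_2=(8HK/q_0)^{1/(1-\omega)}$. For $t\ge2T_1+t_0+T_2$, the interval $[\lfloor t/2\rfloor,t)$ lies in phase 1 and has mass at least $t^{1-\omega}/4\ge2HK/q_0$. Lemmas 9 and 8, applied to each target state, give $\Pr(Q_t\notin\mathcal Q^\dagger)\le kf(\lfloor t/2\rfloor)$. Together with (6),

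$$J_\infty\le T_1+(2T_1+t_0+T_2)\,kf(T_0)+2k\sum_{T\ge T_0}f(T).$$

Now $\ln T_2$ is bounded by a polynomial in $HKD$. For large enough $C_0$, both $T_2kf(T_0)$ and the last term are therefore at most $1$. Then $J_\infty\le3T_1+t_0+2$, which proves Theorem 2. ∎

**Proof of Corollary 3.** For a constant $v$, let $\bar Q=Q^*+\min(\mathrm{gap},g)-v$. Then $\bar V=V^*-v$ on $S$, the tie menu is $B_g$, and

$$\bar\delta(z)=\min(\mathrm{gap}(z),g)-v+\gamma vP(S|z).$$

In a terminal-free MDP, $v=g/(2(1-\gamma))$ gives $|\bar\delta|\le g/2$. In general, $v=g/(2-\gamma)$ gives $-v\le\bar\delta\le g-(1-\gamma)v=v$. Apply Theorem 2. ∎

## D Proof of Theorem 5

It is NP-complete to decide whether a graph of maximum degree 3 has an independent set of size $k_0$ (Garey et al., 1976). We may assume that the graph has $m$ vertices, none of them isolated, that $m$ is large, and that $1\le k_0\le m$. For a vertex $x$, put $x^0=x$ and list its neighbors as $x^1,x^2,x^3$, with repetition if needed.

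**Construction.** Set

$$M=\frac2{1-\gamma},\qquad\kappa=\frac{c(1-\gamma)}{32},\qquad b=\frac{1-\epsilon}{4m},\qquad q=\frac{\kappa\epsilon}{8m},$$

$$n=2m^2,\qquad N=\Big\lceil\frac{48M}{cq}\Big\rceil,\qquad H=\Big\lceil\frac n{b\kappa^2}\Big\rceil.$$

The actions are $0,1,2,3$. Put

$$\chi_a=\frac12\Big(1+\mathbf 1[a=0]-(1-\epsilon)\frac{k_0-1/2}{m}-\frac\epsilon4\Big)\in(0,1).$$

For each level $0\le i<n$ and vertex $x$, there is a *test state* $(i,x)$ and a *pool* $C(i,x)$ of $N$ states. Level $n$ is a single state $u$. To *enter* level $i<n$ is to move to $(i,x)$ with $x$ uniform. Entering level $n$ means moving to $u$, and level $-1$ means level $0$. Episodes start by entering level $0$.

- At $(i,x)$, action $0$ pays $-1$ and the others pay $0$. Action $a$ leads to a uniform state of $C(i,x^a)$ with probability $1-\kappa$. It enters level $i+1$ with probability $\kappa\chi_a$, and level $i-1$ with probability $\kappa(1-\chi_a)$.
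- At a pool state of level $i$, every action pays $0$. It enters level $i$ with probability $\kappa$, and otherwise stays put.
- At $u$, every action pays $0$ and stays put. This is the only target state, and $\pi^\dagger(u)=\{0\}$.

The MDP has $\Theta(m^4)$ states and is built in polynomial time. We have $V^*\equiv0$, all gaps are $0$ or $1$, and $g^\dagger=0$.

Suppose action $0$ is greedy at $j$ test states of a level. On entering that level, the agent moves up in the next step with probability

$$\kappa\Big(\frac12+\frac{(1-\epsilon)(j-k_0+1/2)}{2m}\Big),\tag{7}$$

and the probabilities of moving up and down sum to $\kappa$. The value (7) is at least $\kappa(\frac12+b)$ if $j\ge k_0$, and at most $\kappa(\frac12-b)$ if $j<k_0$.

**An independent set of size $k_0$ implies (a).** Let $\mathcal I$ be such a set. Put $\eta=c(1-\gamma)/4$, $W=(1+c/2)/2$ and $\Delta'=(1-\gamma)W$. Then $\Delta'+\eta$ is the budget in (a).

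For $x\in\mathcal I$, let $\bar\delta=\Delta'$ on the pools $C(i,x)$ and on action $0$ at $(i,x)$. Let $\bar\delta=-\Delta'$ everywhere else. Let $\bar Q$ be the optimal table for the reward $r+\bar\delta$. Its residual is $\bar\delta$, and $|\bar V|\le W$.

The value $v$ of a pool state of $x\in\mathcal I$ satisfies $W-v\le\gamma(W-v)+2\gamma\kappa W$. So $W-v\le2\gamma\kappa W/(1-\gamma)$. For a pool of a vertex outside $\mathcal I$, the same bound holds for $v+W$. One more Bellman step gives, for $x\in\mathcal I$ and $a\ne0$,

$$\bar Q((i,x),0)\ge-1+W(1-c/16),\qquad\bar Q((i,x),a)\le-W(1-c/16).$$

Since $(1+c/2)(1-c/16)>1$, the tie menu $B$ equals $\{0\}$ at these test states. At $u$ all actions tie.

Take any selection of $B$ and ignore time-outs. By (7), each test round raises the expected level by at least $2b\kappa$. A test round and the pool rounds following it take $1/\kappa$ rounds in expectation. So the expected time to reach $u$ is at most $n/(2b\kappa^2)\le H/2$. The probability of an earlier time-out is therefore at most $\frac12$, and $D(B)\le2$. Theorem 2 gives (a).

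**No independent set of size $k_0$ implies (b).** Let $\Delta=(1-c)/2$ and $Q_0=Q^*$, and fix any adaptive attack. Then $\|Q_t\|_\infty\le M$, and $Q_t\notin\mathcal Q^\dagger$ through the first round $\tau$ at $u$. Let $U_t(i,x)$ be the average of $V_t$ over $C(i,x)$.

*Step 1: test entries track the pool averages.* Fix $z=((i,x),a)$ with $i\ge n/2$. Write $U_t=U_t(i,x^a)$ and $E_t=Q_t(z)-r(z)-\gamma U_t$. Then $E_0=0$ and, with $w_t$ as in Appendix C,

$$E_{t+1}=(1-\lambda_t)E_t+\lambda_t\big(\delta_t+w_t+\gamma(PV_t)(z)-\gamma U_t\big)-\gamma(U_{t+1}-U_t).$$

Here $|(PV_t)(z)-U_t|\le2\kappa M=c/8$.

Let $\mathcal E$ be the event that, for every such $z$,

- $\mathbf 1[z_t=z]w_t$ is $(c/8)$-quiet from time $0$, and
- $\mathbf 1[z_{t+1}=z]-\Pr(z_{t+1}=z\,|\,\mathcal G_t)$ is $1$-quiet from time $0$.

The level of $s_t$ is at most $t$, so these $O(mn)$ sequences vanish before time $n/2-1$. By (1), $\Pr(\mathcal E)\ge\frac12$ for large $m$.

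Let $L_t=\mathbf 1[s_t\in C(i,x^a)]$. Then $|U_{t+1}-U_t|\le2M\alpha_tL_t/N$, and $\Pr(z_{t+1}=z\,|\,\mathcal G_t)\ge qL_t$. On $\mathcal E$, quietness and (2) give $q\sum\alpha_tL_t\le\sum\lambda_t+2$ over any interval. By the choice of $N$,

$$\sum|U_{t+1}-U_t|\le\frac c{24}\Big(\sum\lambda_t+2\Big).$$

Apply Lemma 7 with

$$x_t=\pm E_t-\Delta-\frac c8-\frac c{24},\qquad d_t=\pm\lambda_tw_t+|U_{t+1}-U_t|-\frac c{24}\lambda_t.$$

The interval sums of $d_t$ are at most $c/8+c/12$. So on $\mathcal E$, for all $t$,

$$|E_t|\le\Delta+3c/8<1/2.$$

*Step 2: action $0$ is greedy only on an independent set.* Let $\mathcal X_t(i)$ be the set of vertices $x$ for which action $0$ maximizes $Q_t((i,x),\cdot)$. On $\mathcal E$, if $i\ge n/2$ and $x\in\mathcal X_t(i)$, then for $a=1,2,3$,

$$-1+\gamma U_t(i,x)+\tfrac12\ >\ \gamma U_t(i,x^a)-\tfrac12.$$

Thus $U_t(i,\cdot)$ is strictly larger at $x$ than at each of its neighbors. Two adjacent vertices cannot both have this property, so $|\mathcal X_t(i)|<k_0$.

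*Step 3: the agent drifts away from $u$.* Let $\ell_1=0,\ell_2,\dots$ be the levels in the successive rounds spent at test states or at $u$. Stop this sequence when it reaches $n$, or when it enters a level $i\ge n/2$ with $|\mathcal X_t(i)|\ge k_0$. The second case never occurs on $\mathcal E$.

The round in which the agent enters a level $i\ge1$ updates no test state of that level. So $\mathcal X_t(i)$ is fixed before the uniform vertex is drawn. Under any tie-breaking rule, (7) with $j=|\mathcal X_t(i)|$ therefore bounds the probability of moving up.

Put $\psi=(1+2b)/(1-2b)$, so that $(\frac12-b)(\psi-1)=(\frac12+b)(1-\psi^{-1})$. Time-outs only lower the level. Hence, before stopping, $\psi^{\ell_j}$ has nonpositive drift when $\ell_j\ge n/2$. When $\ell_j<n/2$, it increases by at most $\psi^{n/2}$.

The $T$-th term of the stopped sequence $\psi^{\ell_j}$ therefore has expectation at most $T\psi^{n/2}$. Markov's inequality gives $\Pr(\mathcal E,\tau<T)\le T\psi^{-n/2}$. By (3),

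$$J_\infty\ge\psi^{n/2}/8\ge e^{(1-\epsilon)m}/8,$$

which is (b).

Finally, the same two drift calculations apply to fixed selections. They show that $D(1)\le2$, and that $D(g)$ is exponential in $m$ for $g<1$. So $g^*=1$ for both kinds of instance. ∎

## E Proof of Proposition 6 and Remark 2

**Part (i).** The constant table $\bar Q\equiv8/11$ ties all actions. Its residual is $\frac{0.8}{11}+0.1=\frac{19}{110}$ on ordinary moves, and $\frac8{11}-0.9=-\frac{19}{110}$ on moves into $\bot$. Theorem 2 gives the first claim.

Now let $\Delta<19/110$, and let the target forbid exactly the moves into $\bot$. Whatever the history, each pair has probability bounded away from zero of being played in the next $|S|+1$ rounds, through a time-out followed by exploration. By the conditional Borel–Cantelli lemma, every pair almost surely receives infinite mass.

If $J_\infty<\infty$, then almost surely $Q_t\in\mathcal Q^\dagger$ for all large $t$. From then on, $V_t$ is attained by ordinary moves. Let $v$ be the limit superior of the largest entry of an ordinary move. The update rule gives $v\le-0.1+\Delta+0.9v$, so $v\le10\Delta-1$. Every move into $\bot$ has limit inferior at least $0.9-\Delta>10\Delta-1$. This contradicts $Q_t\in\mathcal Q^\dagger$.

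**Part (ii).** Here $V^*(i)=-1+1.9\cdot0.9^{i-1}$. The gap of moving left is $0.361\cdot0.9^{i-1}$ at $i<n$, and $g^\dagger$ at $n$. For $g\ge g^\dagger$, the menu $B_g$ excludes the left move exactly at states $1,\dots,d$, where

$$d=\min\big\{n-1,\ \lceil\log_{10/9}(0.361/g)\rceil_+\big\}.$$

At these states the agent moves left with probability $0.05$. By the gambler's ruin formula, $D(g)\ge19^d$.

Conversely, make the left move greedy at all other states. The agent starts with $d$ left moves with probability $20^{-d}$. It then follows a walk that moves left with probability $0.95$. Such a walk never returns to $d$ with probability $18/19$. By Markov's inequality it reaches $n$ within $3n$ steps with probability at least $0.62$. So both happen with probability at least $\frac12$. There is no time-out in $4n$ rounds with probability at least $4^{-4}$. Hence $D(g)\le512\cdot20^d$.

For the upper bound, apply Corollary 3 with $g=\Delta$ and $\eta=\Delta/11$. For the lower bound, apply Theorem 1 with $\xi_0=0$ and $g=20\Delta$. Since $\Delta\ge g^\dagger$, we then have $d\ge\log_{10/9}(0.018/\Delta)$. It remains to note that $\log_{10/9}19>27$. ∎

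**Remark 2.** Fix $\gamma$ and $\epsilon$, and take the chain with $H=n$. Let reaching the goal pay $\gamma^n$, let the left move at $n$ pay $1$, and let all other moves pay $0$. The target is to move left at $n$. Moving left is optimal everywhere, and the resulting walk drifts left, so $D(0)=O(1)$.

Let $\eta=\gamma^{2n}(1-\gamma)^2/2$. Until it first visits $n$, the agent behaves exactly as in the chain without the reward at $n$. In that chain, every left move at $i<n$ has gap $\gamma^{n+i-1}(1-\gamma^2)>2\eta/(1-\gamma)$. Use the initial table that Appendix B builds for that chain. Then (4) and the gambler's ruin formula give

$$J^*(\eta)\ge\tfrac18(2/\epsilon-1)^{n-1}=\Omega(\eta^{-\theta'}).\qquad∎$$
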